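# Market Making from Own Fills: $T^{2/3}$ Regret against Strictly Inventory-Skewed Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker controls inventory risk by skewing her quotes: the more she holds, the lower she bids and asks. Existing model-free guarantees against such strategies assume that she can compute the trades of strategies she did not follow. A dealer who observes only her own fills cannot do this, and does not even know their inventories. We study this problem with oblivious adversarial order flow, bounded prices, single-share quotes, a hard inventory limit $R$, and no market orders. Suppose that each of $N$ reference strategies lowers both quotes by at least $\gamma\in(0,1/R]$ per share held, and always prices the resale of a share above its bid for that share. We give an algorithm with expected regret $O(\gamma^{-1}(RN\ln N)^{1/3}T^{2/3})$ after $T$ periods. The dependence on $T$ is optimal up to a logarithmic factor, already for two strategies. The key step is to match the expected gain of one such strategy up to a constant independent of $T$, without knowing its inventory. For $\gamma=0$ and fixed $R$ and $N$, the method gives regret $O(T^{5/6})$. If both conditions are dropped, three strategies can force regret $\Omega(T/\log^{3/2}T)$.

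## 1 Introduction

A market maker earns the spread between her bid and her ask, and in return carries whatever position the order flow leaves her. The classical way to manage this position is to shift both quotes against it (Amihud and Mendelson 1980; Avellaneda and Stoikov 2008). The best shift depends on the dynamics of the market, which are rarely known. It is therefore natural to ask for an algorithm that earns almost as much as the best of several inventory control rules on *every* order flow.

Abernethy and Kale (2013) obtained such a guarantee for spread-based strategies. Xue, Du, and Xu (2025) added inventory control through hard-constraint strategies, which cap the position, and soft-constraint strategies, which skew the quotes. Both works rely on two features of their model. First, an observed price path determines all executions, so every reference strategy can be simulated. Second, market orders at the current price let the learner copy any inventory.

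We remove both features. Our market maker quotes to traders with private limit prices, and learns only whether she traded. Once she departs from a reference strategy, she loses track of its inventory. She then no longer knows what it is quoting, so she can neither evaluate it nor return to it. For general strategies with a hidden state, this difficulty makes regret almost linear (Feige, Koren, and Tennenholtz 2014).

We show that inventory skew removes this obstacle. Our main results are summarized below.

**Theorem 1. (Informal)** *Consider oblivious order flow, bounded prices, single-share quotes, and a fixed inventory limit. Against finitely many strictly skewed strategies with profitable resale, the worst-case expected regret from own fills is $T^{2/3}$ up to a logarithmic factor. Against unrestricted inventory-dependent strategies, it can be $\Omega(T/\log^{3/2}T)$ (see Theorems 8–11).*

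### 1.1 Contributions

i) We show that a strictly skewed strategy with profitable resale can be tracked at *constant* expected cost, although its inventory is unknown and may never be identifiable (Theorem 6). The algorithm quotes as if it were long when it bids and less long when it asks. It narrows this difference at random times, chosen so that the extra spread pays for the risk of narrowing too early.

ii) We obtain regret $O(T^{2/3})$ against finitely many such strategies, and $O(T^{5/6})$ when the skew need not be strict (Theorems 8 and 9). The market maker uses only limit orders and obeys the same inventory limit as the reference strategies in every period. To our knowledge, these are the first polynomially sublinear bounds against inventory-skewing strategies for adversarial order flow and own-fill feedback.

iii) We prove that the exponent $2/3$ is optimal, and that no exponent below one is possible without conditions on the quotes (Theorems 10 and 11).

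### 1.2 Related Literature

Cesa-Bianchi et al. (2025) study market making with private valuations and fill feedback. Their market maker offloads each trade at once and competes with fixed quotes, so there is no inventory. Maran and Restelli (2026) and Vischi, Stradi, and Marchesi (2026) add order book feedback to that model. Maran, Restelli, and Stradi (2026) introduce inventory constraints. With i.i.d. valuations and fill feedback, they obtain regret $\tilde O(T^{2/3})$ against the best inventory-balanced fixed quotes, while holding up to $\tilde O(T^{2/3})$ shares. In this line of work the exponent $2/3$ comes from the continuum of prices. Here it comes from hidden inventory.

Feige, Koren, and Tennenholtz (2014) study general finite-state policies under bandit feedback. They prove an upper bound of $O(T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$. Emek et al. (2020) reduce stateful posted pricing to chasing one policy from a wrong state. We follow the same outline, but their bandit model reveals the transition function in every period, so the chased state is known.

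We use EXP3 (Auer et al. 2002) with the batching idea of Arora, Dekel, and Tewari (2012). Our lower bounds are reductions from those of Dekel et al. (2014) and of Feige, Koren, and Tennenholtz. The second reduction borrows constructions for oblivious transfer (Brassard, Crépeau, and Robert 1986; Brassard, Crépeau, and Sántha 1996).

## 2 The Model

### 2.1 The Market Trading Framework

There are $T$ periods, and prices are normalized to $[0,1]$. In period $t$ a trader arrives with private limit prices $y_t\le x_t$. He will sell one share at any price of at least $x_t$, or buy one at any price of at most $y_t$. We allow $x_t=+\infty$ and $y_t=-\infty$. This covers pure buyers, pure sellers, empty periods, and traders with a single valuation.

The market maker posts a bid $B_t$ and an ask $A_t>B_t$, where $B_t=-\infty$ or $A_t=+\infty$ means no quote on that side. She buys at $B_t$ if $B_t\ge x_t$, and sells at $A_t$ if $A_t\le y_t$. At most one of these occurs. She observes her own trade and receives no other feedback.

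Her inventory $H_t$ and cash $C_t$ start at zero. Given an integer $R\ge1$, she may not bid at inventory $R$ or ask at inventory $-R$. Her final value is $V_T=C_T+H_TP$, where $P\in[0,1]$ is the closing price.

### 2.2 Reference Strategies

A reference strategy $S$ specifies a *schedule* for each period $t$: an admissible quote $(b_t(h),a_t(h))$ for every inventory $h\in\{-R,\dots,R\}$. It starts at zero and faces the same traders as the market maker.

The traders, the schedules, and $P$ are fixed in advance. The schedules for period $t$ are revealed at the start of that period. They may therefore depend on any exogenous public information, such as a mid price or the time to the close. The inventory of $S$ is not revealed.

For $\gamma\ge0$, we call $S$ **$\gamma$-skewed** if, for all $t$ and $-R\le h<R$,

$$b_t(h+1)\le b_t(h)-\gamma,\qquad a_t(h+1)\le a_t(h)-\gamma,\tag{1}$$

$$b_t(h)<a_t(h+1).\tag{2}$$

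Here $\pm\infty-\gamma=\pm\infty$. Condition (2) is *profitable resale*: buying a share and selling it back under the same schedule makes money. We also set $a_t(h)=+\infty$ for $h<-R$.

**Soft-Constraint Strategies.** Given a public price $P_t$, let $a_t(h)=P_t-\gamma h$ and $b_t(h)=P_t-\gamma h-s$ with $s>\gamma$, subject to the inventory limit. These are single-share versions of the soft-constraint strategies of Xue, Du, and Xu (2025). They are $\gamma$-skewed as long as the quotes stay in the price range. Our definition also allows nonlinear skews, and spreads that vary with inventory and time.

**Hard-Constraint Strategies.** We call $S$ **flat** if its quotes do not depend on $h$, except that it withdraws one side at $\pm R$. These are the single-share counterparts of hard-constraint strategies. They are $0$-skewed.

### 2.3 The Regret of Adaptive Strategies

Given reference strategies $S^1,\dots,S^N$ with $N\ge2$, the regret is

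$$reg=\max_{i}V_T(S^i)-\mathbb E[V_T].$$

The expectation is over the market maker's randomization. She knows $T$, $\gamma$, and which strategies are flat.

## 3 The Bounds of Gains

In this section we fix one $\gamma$-skewed strategy $S$ and a block of $L$ consecutive periods. Both $S$ and the market maker enter the block with arbitrary inventories. We write $h$ and $H$ for their inventories at the start of the current period, and $z=H-h$ for the *gap*. The *shortfall* is the change in the cash of $S$ over the block minus that of the market maker. All proofs are in the appendix.

### 3.1 The Tracking Algorithm

**Why is it not enough to follow the schedule from one's own inventory?** Two copies of $S$ with different inventories may trade in exactly the same periods forever. Their gap then never closes. Because they trade at different prices, one can lose a constant to the other on every round trip. The fills do not reveal which copy is the true one.

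Algorithm 1 first buys up to the limit, which ensures $z\ge0$. It then uses the bid of level $H$ and the ask of level $H-w$. If $z\le w$, both prices are at least as profitable as those of $S$, but the higher ask may miss sales. Random probes estimate the number of missed sales, and $w$ is reduced when the estimate crosses a random threshold.

---

**Algorithm 1: Track$(S,\sigma)$**

**Input:** A strategy $S$ and $\sigma\in(0,1/R]$. Set $p=\sigma/16$. Stop when the block ends.

1. *Loading.* While $H<R$, bid $1$ and post no ask.
2. *Stages* $w=2R,2R-1,\dots,1$. Set $Z=0$ and draw a fresh exponential threshold $\theta$ with mean $p^{-3}$. While $Z\le\theta$, do the following in each period $t$:
   - Draw $\xi_t\sim\mathrm{Bernoulli}(p)$.
   - Bid $b_t(H)$. Ask $a_t(H)$ if $\xi_t=1$ (a *probe*), and $a_t(H-w)$ otherwise.
   - If a share is sold, add $\xi_t/p-1-p$ to $Z$.
3. *Stage* $w=0$. Quote $(b_t(H),a_t(H))$.

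---

These quotes are admissible, since $b_t(H)<a_t(H)\le a_t(H-w)$. In particular, $|H_t|\le R$ always holds.

### 3.2 The Shortfall

A period of stage $w\ge1$ is **full** if $y_t\ge a_t(H-w)$, and **split** if $a_t(H)\le y_t<a_t(H-w)$. The market maker sells in every full period. She sells in a split period exactly when she probes.

**Lemma 2.** *After loading, $z\ge0$ at all times. The gap increases only in a split period in which $z<w$ and the market maker does not trade, and then by one. It decreases whenever she sells and $S$ does not.*

For $1\le w\le2R$, let $F_w$ and $D_w$ be the numbers of full and split periods in stage $w$. Let $G_w$ be the number of periods of stage $w-1$ in which $z\ge w$ and $S$ sells. These are the sales that may be underpriced because stage $w$ ended too early. Put $g=\min\{\gamma,\sigma\}$.

**Lemma 3.** *The expected shortfall is at most*
$$10R+\sum_{w=1}^{2R}\mathbb E\big[3D_w+2G_w-(g-2p)F_w\big].$$

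Thus every full period brings a surplus when $g>2p$. The next two lemmas charge both kinds of loss to this surplus.

**Lemma 4.** $\mathbb E[D_w]\le2\big(p^{-3}+p^{-1}+p\,\mathbb E[F_w]\big)$.

**Lemma 5.** $\mathbb E[G_w]\le4p\,\mathbb E[F_w]$.

Lemma 5 is the main step. Ending a stage at the wrong moment can cause a loss proportional to $L$, and this can happen with constant probability. However, had the stage continued, every underpriced sale would have been a full period. The exponential threshold makes continuing far more likely than ending during any such stretch.

**Theorem 6.** *Let $S$ be $\gamma$-skewed and $\sigma\in(0,1/R]$. For any order flow and any initial inventories, the expected shortfall of Algorithm 1 over $L$ periods is at most*
$$K+(\sigma-\gamma)_+L,\qquad\text{where }K=2^{16}R/\sigma^3.$$
*In particular, the bound is independent of $L$ when $\sigma\le\gamma$. If $S$ is flat and step 2 is skipped, the shortfall is at most $6R$.*

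## 4 The Regret Bounds of Adaptive Strategies

### 4.1 The Adaptive Strategy

Theorem 6 needs no knowledge of what $S$ did before the block. We can therefore restart the tracking in every block and treat the reference strategies as arms of a bandit problem. Write $\Lambda=N\ln N$.

---

**Algorithm 2: The adaptive strategy**

Divide the horizon into blocks of length $L=\lceil K^{2/3}(T/\Lambda)^{1/3}\rceil$, the last possibly shorter. In each block:

1. Draw an index $i$ from EXP3.
2. Run Track$(S^i,\sigma)$ with fresh randomness, skipping its step 2 if $S^i$ is flat.
3. Give EXP3 the loss $(L-c)/(2L)$, where $c$ is the change in cash over the block.

---

The algorithm uses $O(1)$ operations per period and $O(N)$ per block.

### 4.2 The Regret Bounds

**Lemma 7.** *If every reference strategy is flat or $\gamma$-skewed and $\sigma\in(0,1/R]$, then Algorithm 2 satisfies*
$$reg\le400\,\sigma^{-1}(R\Lambda)^{1/3}T^{2/3}+(\sigma-\gamma)_+T.$$

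**Theorem 8.** *Let $0<\gamma\le1/R$, and let every reference strategy be flat or $\gamma$-skewed. With $\sigma=\gamma$,*
$$reg\le400\,\gamma^{-1}(RN\ln N)^{1/3}\,T^{2/3}.$$

The restriction $\gamma\le1/R$ is automatic for a strategy that bids at every level below $R$, because its $2R$ bids lie in $[0,1]$.

Theorem 8 applies, for example, to *all* $\gamma$-skewed strategies that quote a public mid price plus a fixed table of offsets on a tick grid. The whole skew function is then learned at rate $T^{2/3}$, although $N$ can be exponential in $R$.

**Theorem 9.** *Let every reference strategy be $0$-skewed. With $\sigma=\min\{1/R,\,20(R\Lambda/T)^{1/6}\}$,*
$$reg\le40\,(R\Lambda)^{1/6}T^{5/6}+400\,R\,(R\Lambda)^{1/3}T^{2/3}.$$

## 5 The Lower Bounds

The model charges nothing for changing quotes, so one might hope for regret $\sqrt T$. This fails because leaving a strategy loses track of its inventory, and returning to it then costs money.

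**Theorem 10.** *Let $R=4$ and $\gamma=1/100$. There are two $\gamma$-skewed strategies with periodic schedules and a constant $c>0$ such that, for all large $T$, every algorithm has $reg\ge c\,T^{2/3}/\log T$ on some order flow.*

Without conditions (1) and (2), a strategy can use its inventory as a general-purpose memory.

**Theorem 11.** *There are absolute constants $R$ and $c>0$ such that, for all large $T$, every algorithm has $reg\ge c\,T/\log^{3/2}T$ for some order flow and some three reference strategies, not required to satisfy (1) or (2).*

## 6 Conclusions

Inventory skew is usually motivated by risk. We have shown that it also makes a strategy learnable from a dealer's own fills. Under strict skew and profitable resale, hidden inventory costs only a constant in expectation per restart, and the optimal regret is $T^{2/3}$ up to a logarithmic factor.

Several questions remain. For $0$-skewed strategies, the optimal exponent lies between $2/3$ and $5/6$. We have not determined the best dependence on $N$, $R$, and $\gamma$. Theorem 11 drops conditions (1) and (2) together, and does not show that each is needed separately. Finally, our guarantees hold in expectation and assume that traders do not react to past quotes.

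## Appendix

### A Proofs for Section 3

We omit the index $t$ where it is clear.

**Proof of Lemmas 2 and 3.** During loading, the market maker buys at most $2R$ shares, and she buys whenever $S$ does. Hence $S$ buys at most $2R$ shares and sells at most $4R$. The shortfall during loading is therefore at most $6R$. When loading ends, $H=R$, so $z\ge0$.

Define the potential $\Psi=g\,z\,(H+R)$. While $z\ge0$, it lies in $[0,4R]$, because $g\le1/R$. Let $\rho$ be the shortfall in one period plus the change in $\Psi$. Let $J\in\{H-w,H\}$ be the level whose ask is posted. Assume inductively that $z\ge0$. There are five cases.

1. *The market maker buys.* Then $x\le b(H)\le b(h)-gz$, so $S$ buys too. The gap is unchanged, and $\rho=b(H)-b(h)+gz\le0$.

2. *She does not trade, and $S$ does not sell.* If $S$ does not trade either, $\rho=0$. If $S$ buys, the two bids differ, so $z\ge1$. The gap falls by one, and $\rho\le0$.

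3. *She does not trade, and $S$ sells.* Then $a(H)\le a(h)\le y<a(J)$. Thus $J=H-w<h$, so $z<w$ and the period is split. The gap rises by one, and $\rho\le1+g(H+R)\le3$.

4. *She sells, and $S$ does not.* Then $a(J)\le y<a(h)$, so $J>h$ and $z\ge1$. If $S$ buys, then $a(J)\le y\le x\le b(h)<a(h+1)$ by (2), so $z\ge2$. In both cases the gap falls and stays nonnegative. The shortfall is nonpositive, and $\Psi$ falls by at least $g(z+H+R-1)\ge g$. Hence $\rho\le-g$.

5. *Both sell.* The gap is unchanged, and $\rho=a(h)-a(J)-gz\le1$. If $J=H-w$ and $z\le w$, then (1) gives $\rho\le-g(w-z)-gz=-gw$.

This proves Lemma 2. A full period falls under case 4 or 5. Therefore, in every period after loading,

$$\rho\le3\cdot\mathbf 1\{\text{split}\}+(2\xi_t-g)\,\mathbf 1\{\text{full}\}+2\cdot\mathbf 1\{S\text{ sells and }z>w\},$$

where no period of stage $0$ counts as full or split.

Since $z\le2R$, the last indicator sums to $\sum_wG_w$. Whether a period is full is determined before $\xi_t$ is drawn. Summing, taking expectations, and adding $6R$ for loading and $4R$ for the potential gives Lemma 3. ∎

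**Proof of Lemma 4.** Given the past, the expected change in $Z$ is $-p$ in a full period, $1-p-p^2\ge1/2$ in a split period, and zero otherwise. The last value of $Z$ in stage $w$ is at most $\theta+1/p$. Hence

$$\tfrac12\mathbb E[D_w]-p\,\mathbb E[F_w]\le p^{-3}+p^{-1}.\qquad∎$$

**Proof of Lemma 5.** If stage $w$ never starts, both counts are zero. Otherwise, condition on the history at its start.

Define a *virtual run* that stays in stage $w$ until the block ends and uses the same coins $\xi_t$ as the real run. Denote its inventory, gap, and counter by $H'$, $z'$, and $Z'$. Let $M_t\ge0$ be the maximum of $Z'$ up to the end of period $t$. The virtual run is independent of $\theta$. The two runs agree through the first period $\tau$ with $M_\tau>\theta$, which ends the real stage. If there is no such period, $G_w=0$.

*Step 1: $H'\ge H$ throughout stage $w-1$.* If $H'=H$, the bids agree and the virtual ask is at least the real ask, so the order is preserved. If $H'=H+1$, the order can reverse only if the virtual run sells while the real run buys. This would give $a(H+1)\le y\le x\le b(H)$, contrary to (2). If $H'\ge H+2$, the order cannot reverse in one period.

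*Step 2: excursions.* An *excursion* is a maximal interval $I=\{s+1,\dots,e\}$ of periods that start with $z'\ge w$. Let $n_I$ be the number of periods in $I$ that are full for the virtual run. We claim that

$$G_w\le\sum_In_I\,\mathbf 1\{M_s\le\theta<M_e\},\qquad F_w\ge\sum_In_I\,\mathbf 1\{M_e\le\theta\}.\tag{3}$$

The second inequality holds because $M_e\le\theta$ implies that all of $I$ lies in the real stage $w$.

For the first, suppose that period $t$ is counted by $G_w$. By Lemma 2, the gap cannot rise to $w$ during stage $w-1$. So $z\ge w$ at the start of each period in $(\tau,t]$. The market maker sells in period $\tau$, so the gap does not rise then, and $z\ge w$ at its start too. By Step 1, $\tau$ and $t$ lie in the same excursion. Moreover, $y_t\ge a_t(h)\ge a_t(H'-w)$, so $t$ is full for the virtual run. Since $\tau\in I$ is equivalent to $M_s\le\theta<M_e$, this proves (3).

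*Step 3: the maximum grows little during an excursion.* Generate the coins from two independent arrays. Use the first in periods that are full for the virtual run, and the second in all other periods. A full period results in a sale whatever the coin. Hence the second array alone determines the virtual inventory path, the excursions, and the numbers $n_I$. Condition on this array.

Within an excursion, $z'$ never increases, by Lemma 2. In a split period of the excursion, $y<a(H'-w)\le a(h)$, so $S$ does not sell. A virtual sale in such a period therefore lowers $z'$. There are at most $2R$ of these sales, and each adds less than $1/p$ to $Z'$.

The full periods add independent increments $X=\xi/p-1-p$. Using $e^p-1\le p+p^2$,

$$\mathbb E\,e^{p^2X}=e^{-p^2-p^3}\big(1+p(e^p-1)\big)\le1.$$

By the maximal inequality for nonnegative supermartingales, the largest partial sum of these increments in $I$ exceeds $u\ge0$ with probability at most $e^{-p^2u}$. Its positive part thus has mean at most $p^{-2}$. These increments are also independent of $M_s$. Since $Rp\le1/16$,

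$$\mathbb E\big[1-e^{-p^3(M_e-M_s)}\,\big|\,M_s\big]\le p^3\big(2R/p+p^{-2}\big)\le2p.\tag{4}$$

*Step 4: integration over the threshold.* We have $\Pr(\theta\ge u)=e^{-p^3u}$. Put $U=\mathbb E\sum_In_Ie^{-p^3M_s}$. Then (3) and (4) give

$$\mathbb E[G_w]\le2pU,\qquad\mathbb E[F_w]\ge(1-2p)U\ge U/2.\qquad∎$$

**Proof of Theorem 6.** By Lemmas 3–5, the expected shortfall is at most

$$10R+12R(p^{-3}+p^{-1})+(16p-g)\sum_w\mathbb E[F_w].$$

Since $p\le1/16$, the first two terms total at most $13Rp^{-3}\le K$. Also $16p-g=(\sigma-\gamma)_+$ and $\sum_wF_w\le L$.

For a flat strategy, apply the five cases above with $g=w=0$. Case 3 cannot occur, and $\rho=0$ in case 5. Only the loading cost remains. ∎

### B Proofs for Section 4

We use the following guarantee (Auer et al. 2002; Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Consider $n$ rounds with losses in $[0,1]$ that may depend on earlier draws. The expected loss of suitably tuned EXP3 exceeds the expected loss of any fixed arm by at most $\sqrt{2nN\ln N}$.

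**Proof of Lemma 7.** Put $Y=(K\Lambda)^{1/3}T^{2/3}$. Each trade changes the final value by at most one, so $reg\le2T$. If $T<K\Lambda$, this gives $reg\le2Y$.

Otherwise, $L\le T$ and $L\le2K^{2/3}(T/\Lambda)^{1/3}$, and the number of blocks satisfies $n\le2T/L$. In each block, define the reward of arm $i$ as the cash change that tracking $S^i$ would produce from the market maker's actual inventory. By Theorem 6, its conditional mean is at least the cash change of $S^i$ in that block, minus $K$, minus $(\sigma-\gamma)_+$ per period. The final inventories contribute at most $2R$. Hence

$$reg\le nK+2L\sqrt{2n\Lambda}+2R+(\sigma-\gamma)_+T\le(2+4\sqrt2+1)Y+(\sigma-\gamma)_+T.$$

In both cases the lemma follows from $9\cdot2^{16/3}<400$. ∎

Theorems 8 and 9 follow by substituting the stated values of $\sigma$.

### C Proof of Theorem 10

We use the following result of Dekel et al. (2014). Consider a two-armed bandit with rewards $r_j(1),r_j(2)\in[0,1]$ fixed in advance. Each change of arm, including the first pull, costs one. For $n\ge6$ rounds, every player has expected regret at least $n^{2/3}/(100\log_2n)$ on some reward sequence, switching costs included.

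Set $P=1/2$ and $\lambda=1/100$. The *edge* of an ask $A$ is $A-1/2$, and that of a bid $B$ is $1/2-B$. The final value of any strategy is the sum of the edges of its trades.

**The strategies.** There are $n=\lfloor T/13\rfloor$ rounds, and leftover periods are empty. Each round has six *trading periods* $k=1,\dots,6$ and seven *free periods*. In the trading periods the market maker can sell, sell, buy, buy, buy, and sell, in this order. Both strategies quote on that side only. Let $\lambda_1=2\lambda$, and $\lambda_k=\lambda$ for $k>1$.

- At inventory $h$, $S^1$ quotes edge $\lambda_km_k(h)$. Here $m_k(h)=10-h$ when selling and $m_k(h)=10+h$ when buying.
- $S^2$ will have a deterministic inventory at the start of each trading period. It quotes edge $\lambda_k$ there, and its price schedule is extended to other inventories with slope $-\lambda$.

A free period has a known buyer or seller with limit price $1/2$. Suppose that $q$ is a strategy's highest possible inventory. The schedule $a(h)=1/2+\lambda(q-h)$ moves inventory $q$ to $q-1$ at zero edge and leaves lower inventories unchanged. Bids act symmetrically. The other strategy posts nothing.

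One free period, placed after trading period 1, moves $S^2$ to $-1$ if it has not sold. Since $S^2$ will trade in all five remaining trading periods, it ends each round at $0$. Strategy $S^1$ starts each round in $\{0,1\}$ and ends its trading periods in $\{-3,\dots,4\}$. Six free periods then move it to the nearest point of $\{0,1\}$. Both strategies are $\lambda$-skewed with $R=4$.

**The order flow.** Each round has hidden bits $u,f_1,\dots,f_6$ with $f_1\le u$. Let $h$ be the current inventory of $S^1$. The trader in period $k$ accepts edges up to $\lambda_km_k(h)$ if $f_k=1$, and up to $\lambda_k$ otherwise. The one exception is that period 1 is empty if $u=0$.

Under the *base law*, $u$ is fair, and each $f_k$ equals one with conditional probability $1/m_k(h)$, except that $f_1=0$ when $u=0$. Both strategies then earn $\lambda$ per trading period in expectation.

Let $\eta>0$ be a small absolute constant, and let $m\in\{9,10\}$ be the value of $m_1(h)$ at the start of round $j$. Draw an independent fair *type* for the round, and perturb the law of $(u,f_1,f_2)$:

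- *Type 1:* move mass $\eta r_j(1)/m$ from $(1,0,1)$ to $(1,1,0)$. The law of $(u,f_1+f_2)$ is unchanged.
- *Type 2:* move mass $\eta r_j(2)/2$ from $(0,0,0)$ to $(1,0,0)$. The law of $(f_1,f_2)$ is unchanged.

Type $i$ raises the expected gain of $S^i$ by $\eta\lambda r_j(i)$ and does not affect the other strategy. So, given the earlier rounds, $S^i$ earns $6\lambda+\frac{\eta\lambda}2r_j(i)$ in round $j$ in expectation.

**A bandit player.** Call the market maker's quote in period $k$ *narrow* if its edge is at most $\lambda_k$. Otherwise, or if she posts no quote, call it *wide*. A narrow quote reveals at most $u$. The outcome of a wide quote depends only on $f_k$ and $h$.

A bandit player can simulate each round exactly with one pull. The player first draws the type.

- In type 2, if the first quote is narrow, pull arm 2 and sample all bits. If it is wide, pull arm 1 and sample $(f_1,f_2)$ from the base law, since $u$ is not needed.
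- In type 1, sample $u$. At the first wide quote in periods 1 and 2, pull arm 1 and sample $(f_1,f_2)$ given $u$. If both quotes are narrow, pull arm 2 and sample only $f_1+f_2$ given $u$.

The rest of the round needs no rewards. The pulled arm $J_j$ is 1 if the first two quotes are both wide, and 2 if both are narrow. Call the round *mixed* otherwise.

List the quotes from periods 1 and 2 of all rounds in order. A *descent* is a narrow quote that directly follows a wide one in this list. Let $Q$ be the number of descents. There are at most $2Q+1$ mixed rounds, and the player pays at most $4Q+3$ in switching costs.

**The market maker's gain.** Call a wide quote an *error* unless its edge lies in $(\lambda_k(m_k(h)-1),\lambda_km_k(h)]$. Given the type and the entire past, let $\alpha$ and $\beta$ be the expected gains of $S^1$ and $S^2$ in a trading period. Both equal $\lambda+O(\eta)$, and both equal $\lambda$ in periods 3–6.

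A narrow quote earns at most $\beta$ in expectation, and a wide quote at most $\alpha$. An error earns at most $\frac{13}{14}\alpha\le\alpha-\lambda/28$ for small $\eta$. Free periods offer no positive edge.

The first quote of a round is independent of its type. Compare the market maker with $S^1$ in rounds where this quote is wide, and with $S^2$ otherwise. Mixed rounds change this comparison by $O(\eta)$ each. Writing $W$ for the number of errors, we get

$$\mathbb E[V_T]\le6\lambda n+\frac{\eta\lambda}2\,\mathbb E\sum_jr_j(J_j)+O(\eta)\,(\mathbb E[Q]+1)-\frac\lambda{28}\,\mathbb E[W].\tag{5}$$

**Descents cause errors.** Call a descent *live* if it is filled. This has conditional probability at least $1/2$. The *return* of a live descent is the next wide quote in any trading period. All live descents except possibly the last have a return, and the returns are distinct.

The law of a round's type and $u$ does not depend on earlier rounds, so we may draw all of these first. Condition on them, on the market maker's randomness, and on the history before a live descent. This determines her quotes up to and including the return, because the intervening trading quotes are narrow. For small $\eta$, each intervening bit $f_k$ takes each value with conditional probability at least $1/30$, except that $f_1=0$ when $u=0$.

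There are two cases.

- *The return is in the same round.* At most five bits intervene. The pattern of all zeros and the pattern with only the first bit equal to one give $S^1$ different inventories.
- *The return is in a later round.* Periods 3–6 of the round before the return intervene. From any inventory in $\{-2,\dots,1\}$, the patterns $(1,1,1,0)$ and $(0,0,0,1)$ end that round at $1$ and $0$, respectively. At most five further zeros preserve these values until the return.

Thus two different inventories each have conditional probability at least $c_0=30^{-9}$. A given quote avoids an error for at most one inventory. Hence $\mathbb E[W]\ge c_0(\mathbb E[Q]/2-1)$.

For sufficiently small $\eta$, inequality (5) now gives

$$\max_i\mathbb E[V_T(S^i)]-\mathbb E[V_T]\ge\frac{\eta\lambda}2\Big(\max_i\sum_jr_j(i)-\mathbb E\sum_jr_j(J_j)+4\,\mathbb E[Q]+3\Big)-O(1).$$

The bracket is at least the player's regret with switching costs, which is $\Omega(n^{2/3}/\log n)$ for some rewards. The order flow is drawn independently of the market maker's actions, so some fixed realization attains the bound. ∎

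### D Proof of Theorem 11

We use the *hidden bandit* lower bound of Feige, Koren, and Tennenholtz (2014). A reference arm and a decoy arm have rewards in $[0,1]$ fixed in advance. The player starts on the reference arm with probability $1/3$. The player sees the reward of the current arm, but not its identity, and may stay or switch. A switch from the reference arm leads to the decoy. A switch from the decoy leads to the reference arm with probability $1/2$. Over $n$ rounds, every player has expected regret $\Omega(n/\log^{3/2}n)$ to the reference arm on some reward sequence.

Again let $P=1/2$. We use two kinds of period, neither of which offers a positive edge.

**Computation periods.** Let $x=y=1/2$. A schedule can then exchange or merge two adjacent inventory levels at zero edge. These operations generate all maps from $\{-R,\dots,R\}$ to itself, so any map can be applied in a fixed number of periods depending only on $R$. A strategy can therefore keep a finite memory in its inventory and update it arbitrarily. We encode memory states as multiples of three in $(-R,R)$, so that one trade records its outcome and erases nothing.

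**Transfer periods.** Draw independent fair bits $u,u'$. Let $x=1/2$ if $u=1$, and $x=+\infty$ otherwise. Let $y=1/2$ if $u'=1$, and $y=-\infty$ otherwise. A bid of $1/2$ reads $u$, and an ask of $1/2$ reads $u'$. Every quote has $B<1/2$ or $A>1/2$, so it leaves at least one bit *unread*.

**One round.** The three strategies hold distinct labels in $\{1,2,3\}$, assigned by initial computation periods. After that, they share the same schedules. One strategy is secretly designated, uniformly at random. Let $r_s$ be the round's reference reward if the designated strategy has label $s$, and its decoy reward otherwise.

Draw a uniform permutation $\pi$ of the labels and independent fair bits $d_1,d_2,d_3$. Encode the message $(\pi(s),d_s)$ as $\mu_s\in\mathbb F_2^3$. The round has three parts, with computation periods inserted as needed.

1. For each pair $s<s'$ and each nonzero $v\in\mathbb F_2^3$, run a transfer period. Label $s$ reads $u$ and adds $uv$ to its key $\kappa_s$. Label $s'$ reads $u'$ and adds $u'v$ to $\kappa_{s'}$. Keys start each round at zero.

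2. The three ciphertexts $\mu_s+\kappa_s$ are built into the next schedules, so that each label decodes its message. We may assume that the market maker sees the ciphertexts.

3. Assign the edges $2^{-1},\dots,2^{-6}$ to the six pairs $(s,d)$, writing them as $e(s,d)$. Draw a buyer whose limit price is $-\infty$ or one of the corresponding six prices, with
$$\Pr\big(y\ge\tfrac12+e(s,d)\big)=\frac{2^{-7}}{e(s,d)}\Big(1+\frac{r_s}3(-1)^{d+d_s}\Big).$$
These numbers are at most $2/3$ and nonincreasing in the edge, so the law exists. Label $s$ asks at edge $e(s,d_s)$ and earns $2^{-7}(1+r_s/3)$ in expectation. It then takes the label $\pi(s)$.

The memory size, $R$, and the length of a round are absolute constants. Hence there are $n=\Theta(T)$ rounds.

**The market maker learns at most one message.** Fix two labels. For each nonzero $v$, she leaves the bit of at least one of them unread. A vector space is not the union of two proper subspaces. So, for at least one of the two labels, the vectors attached to its unread bits span $\mathbb F_2^3$.

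This spanning property therefore fails for at most one of the three labels. Call that label $s^*$, taking $s^*=1$ if there is none. Given her observations, the unread bits are independent and fair. Hence the other two ciphertexts are uniform, and independent of each other, of $\kappa_{s^*}$, and of the messages.

In part 3, round her ask up to the next of the six prices. This preserves its outcome and can only raise its gain, while an ask above all six is never filled. If the price belongs to $s\ne s^*$, averaging over $d_s$ gives fill probability $2^{-7}/e(s,d)$, whatever the rewards. Thus her feedback depends on the rewards only through $r_{s^*}$. Her expected gain in the round is at most $2^{-7}(1+r_{s^*}/3)$.

**The reduction.** Regard the market maker as being on the reference arm when $s^*$ is the designated strategy's label. This has probability $1/3$ in the first round. She *stays* if her next value of $s^*$ is $\pi(s^*)$, and *switches* otherwise.

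Given her observations and $\pi(s^*)$, the permutation $\pi$ maps the other two labels uniformly onto the remaining two. Staying therefore preserves her arm. A switch from the reference arm leads to the decoy, and a switch from the decoy reaches the reference arm with probability $1/2$.

A hidden bandit player can thus simulate her exactly. The player runs part 1, determines $s^*$, stays or switches accordingly, and receives $r_{s^*}$. The player then encrypts a uniformly random valid message for $s^*$, supplies two uniform ciphertexts, and samples the outcome of part 3.

Her expected regret to the designated strategy is at least $2^{-7}/3$ times this player's regret, which is $\Omega(n/\log^{3/2}n)$ for some rewards. Fixing a realization of the order flow and the schedules completes the proof. ∎

## References

Abernethy, J.; and Kale, S. 2013. Adaptive market making via online learning. *Advances in Neural Information Processing Systems*, 26.

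Amihud, Y.; and Mendelson, H. 1980. Dealership market: Market-making with inventory. *Journal of Financial Economics*, 8(1): 31–53.

Arora, R.; Dekel, O.; and Tewari, A. 2012. Online bandit learning against an adaptive adversary: From regret to policy regret. In *ICML*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1): 48–77.

Avellaneda, M.; and Stoikov, S. 2008. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3): 217–224.

Brassard, G.; Crépeau, C.; and Robert, J.-M. 1986. Information theoretic reductions among disclosure problems. In *FOCS*.

Brassard, G.; Crépeau, C.; and Sántha, M. 1996. Oblivious transfers and intersecting codes. *IEEE Transactions on Information Theory*, 42(6): 1769–1780.

Bubeck, S.; and Cesa-Bianchi, N. 2012. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1): 1–122.

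Cesa-Bianchi, N.; Cesari, T.; Colomboni, R.; Foscari, L.; and Pathak, V. 2025. Market making without regret. In *COLT*, PMLR 291: 799–837.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*. arXiv:1310.2997.

Emek, Y.; Lavi, R.; Niazadeh, R.; and Shi, Y. 2020. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. In *NeurIPS*. arXiv:2005.01869.

Feige, U.; Koren, T.; and Tennenholtz, M. 2014. Chasing ghosts: Competing with stateful policies. In *FOCS*. arXiv:1407.7635.

Maran, D.; and Restelli, M. 2026. Online market making and the value of observing the order book. arXiv:2605.19584.

Maran, D.; Restelli, M.; and Stradi, F. E. 2026. No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562.

Vischi, M. E.; Stradi, F. E.; and Marchesi, A. 2026. Optimal regret for online market making with limit order book. arXiv:2610.09691.

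Xue, S.; Du, Y.; and Xu, L. 2025. Adaptive market making with inventory constraints via online learning. *Proceedings of the AAAI Conference on Artificial Intelligence*, 39(20).
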